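\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\bF}{\overline{F}}
\newcommand{\bG}{\overline{G}}
\newcommand{\bH}{\overline{H}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\begin{document}

\begin{center}
{\Large\textbf{Nelson-Aalen kernel estimation of the tail index\\[2pt]
when losses depend on observed policy limits\\[4pt]
through an unknown Archimedean copula}}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

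\noindent The usual tail index estimators for right censored data require the loss to be independent of the censoring variable. We replace independence by an Archimedean survival copula with an unknown, nonparametric generator. The margins are continuous, and the censoring variable, a policy limit, is recorded for every claim. Suppose that the loss, the limit and their minimum are Pareto-type with tail indices $\gamma_1,\gamma_2,\gamma$, and that the proportion of non-censored extremes tends to $p\in(0,1)$. We show that $\gamma_1=\gamma(\gamma_2/\gamma)^{\log p/\log(1-p)}$ for every continuously differentiable strict generator. When losses can fall below a known minimal limit, the whole joint law is identified, and we construct a tuning-free extension of the Nelson-Aalen estimator. The resulting kernel estimator of $\gamma_1$ is asymptotically normal, and asymptotically equivalent to the one computed with the true copula. This is proved for polynomial sample fractions, under a second-order condition on the loss, a decay condition on the kernel, and smoothness and tail conditions on the generator. These cover independence, Frank's copula, positive stable and inverse Gaussian frailties, and gamma frailties when $\gamma_1<\gamma_2$.\medskip

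\noindent\textbf{Keywords:} Dependent censoring; Extreme value index; Frailty; Kernel estimation; Semi-competing risks.\smallskip

\noindent\textbf{AMS 2020 Subject Classification:} Primary 62G32; 62N02; 62G20; 62H05.

\section{\textbf{Introduction}}\label{sec1}

\noindent An insurer pays a claim up to the limit of the policy, so that the largest losses are those most likely to be recorded incompletely. Let $(X_1,C_1),\dots,(X_n,C_n)$ be independent copies of a pair $(X,C)$ of positive random variables (rv's), the loss and the limit. Their cumulative distribution functions (cdf's) $F$ and $G$ are continuous, with infinite right endpoints. Put $Z:=\min(X,C)$ and $\delta:=\II_{\{X\le C\}}$, let $H$ be the cdf of $Z$, and write $\bF:=1-F$ and $\Lambda_F:=-\log\bF$, and likewise for $G$ and $H$. The margins are Pareto-type, with tail indices $\gamma_1,\gamma_2>0$, if
\begin{equation}\label{RV}
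\lim_{u\to\infty}\frac{\bF(ux)}{\bF(u)}=x^{-1/\gamma_1}\quad\text{and}\quad
\lim_{u\to\infty}\frac{\bG(ux)}{\bG(u)}=x^{-1/\gamma_2},\qquad x>0.
\end{equation}
We denote by $z_1>\dots>z_n$ the $Z$-sample in decreasing order and by $d_1,\dots,d_n$ the corresponding indicators. Hill's statistic $\wh\gamma^{(H)}:=k^{-1}\sum_{j\le k}\log(z_j/z_{k+1})$ estimates the tail index $\gamma$ of $Z$, and $\wh p:=k^{-1}\sum_{j\le k}d_j$ estimates
\begin{equation}\label{p}
p:=\lim_{x\to\infty}\PP(\delta=1\mid Z>x).
\end{equation}

For independent $X$ and $C$ one has $\gamma_1=\gamma/p$, which gives the estimator $\wh\gamma^{(H)}/\wh p$ of \cite{BGDF} and \cite{EFG}. Product-limit estimators were developed by \cite{WW}, \cite{BWW} and \cite{BR}. The kernel method of \cite{CDM} was carried over to censored data by \cite{BAB} and, through the Nelson-Aalen estimator, by \cite{GNM}. The last paper, which is our starting point, establishes asymptotic normality for $p>1/2$, with variance $\gamma_1^2\int_0^1s^{1-1/p}K^2(s)ds$ for a kernel $K$, and applies the estimator to losses censored by policy limits. Weighted versions for the whole range of $p$ are studied by \cite{NGM}.

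All these results assume independence. For policy limits this is doubtful, because clients exposed to large losses tend to buy large limits \citep{Mic}. The pairs $(Z,\delta)$ cannot reveal such dependence \citep{Tsi}. Its effect on tail estimation was examined by \cite{Stu} for extreme value copulas. If the copula is known, $F$ can be recovered by the copula-graphic estimator of \cite{ZK}, which is explicit in the Archimedean case \citep{RW}. In practice it is not known.

Insurance data do, however, have a feature that the above tail estimators leave unused. The limit is written in the contract, so one observes
\[
(Z_i,\delta_i,C_i),\qquad i=1,\dots,n.
\]
In survival analysis this is the semi-competing risks scheme. It was treated for Clayton's copula by \cite{FJC} and for parametric Archimedean families by \cite{LRA}. See also \cite{SJV} on identification within copula families when a margin is known. Our aim is to estimate $\gamma_1$ from such data with no parametric model for the dependence, and to find the cost of not knowing it. For the generators in Theorem \ref{T3}, there is no cost to first order. We know of no earlier tail index estimator in this setting.

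We assume throughout that
\begin{equation}\label{model}
S(x,c):=\PP(X>x,C>c)=\psi\big(\varphi(\bF(x))+\varphi(\bG(c))\big),\qquad\psi:=\varphi^{-1}.
\end{equation}
The unknown generator $\varphi:(0,1]\to[0,\infty)$ is a decreasing convex bijection, continuously differentiable on $(0,1)$. Independence corresponds to $\varphi=-\log$. Model \eqref{model} holds whenever $X$ and $C$ are independent given a positive unobserved factor, or frailty, which multiplies both hazards. Then $\psi$ is the Laplace transform of the frailty \citep{Oak}. We write
\[
\Phi(t):=\varphi(e^{-t}),\qquad D(s):=-\frac1{\varphi'(s)}=\frac{s}{\Phi'(\log(1/s))},\qquad
A:=\Phi(\Lambda_F),\qquad B:=\Phi(\Lambda_G).
\]
Thus $D$ is non-decreasing and $A+B=\Phi(\Lambda_H)$. The construction of our estimator uses a minimal policy limit:

\begin{itemize}
\item $[B1]$ There is a known $c_0>0$ such that $G(c_0)=0<F(c_0)$.
\end{itemize}

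\noindent A generator is defined up to a positive factor. Under $[B1]$ we fix this factor by $A(c_0)=1$.

Let $H^{(d)}(x):=\PP(Z\le x,\delta=d)$ and $W:=S(X,C)$. For $x\le c$ we have $S(x,c)=\PP(Z>x,C>c)$. Hence
\[
\Pi(x):=\PP\big(\delta=1,\ Z\le x,\ W\le\bH(x)\big)
\]
is determined by the law of the data. In Section \ref{sec4} we check that
\begin{equation}\label{ident}
dH^{(1)}=D(\bH)\,dA,\qquad dH^{(0)}=D(\bH)\,dB,\qquad \Pi=D(\bH)\,A .
\end{equation}
The first two relations underlie the estimator of \cite{RW}. The third is a version, on the observable region, of the factorization of \cite{GR}. The generator disappears from the quotient, since $d\log A=dH^{(1)}/\Pi$. Once $A$ is known, we obtain $\Phi'(\Lambda_H)=\bH A/\Pi$.

Let us pass to the sample. For a non-censored claim $i$, put $R_i:=\#\{l:Z_l\ge Z_i,\ C_l\ge C_i\}$. With $m:=\#\{i:Z_i>c_0\}$, define for $j\le m$ and $x\ge c_0$
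\[
N_j:=1+\#\{i:\delta_i=1,\ Z_i<z_j,\ R_i\le j\},
\]
\[
\wh A(x):=\prod_{c_0<z_j\le x}\Big(1+\frac{d_j}{N_j}\Big),\qquad
\wh b_j:=\frac{j\,\wh A(z_j-)}{N_j}.
\]
The product is of the type introduced by \cite{LB} for truncated data, and $\wh b_j$ estimates $\wt b_j:=\Phi'(\log(n/j))$. Put $t_j:=\sum_{l=j}^n1/l$ and let $\wh b(t):=\wh b_j$ on $(t_{j+1},t_j]$. For $x\ge c_0$ we define $\wh\Lambda(x)$ by
\begin{equation}\label{Lhat}
\int_{t_{m+1}}^{\wh\Lambda(x)}\wh b(t)\,dt=\sum_{c_0<z_j\le x}\frac{d_j\,\wh b_j}{j}.
\end{equation}
Below $c_0$ nothing is censored, and we use the ordinary Nelson-Aalen estimator. Replacing $\wh b_j$ by $\wt b_j$ in \eqref{Lhat} defines, when $m<n$, an \emph{oracle} $\wt\Lambda$, which uses the true copula. Under independence the $\wt b_j$ are all equal, and $\wt\Lambda$ is exactly the Nelson-Aalen estimator.

Finally, let $K$ be a kernel which satisfies the following condition.

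\begin{itemize}
\item $[K]$ $K$ is continuously differentiable on $(0,1]$, $\int_0^1K(s)ds=1$, and for some $\kappa\ge0$ we have $|K(s)|+s|K'(s)|=O(s^\kappa)$ as $s\downarrow0$.
\end{itemize}

\noindent The uniform, biweight and triweight kernels have $\kappa=0$. With $g(t):=e^{-t}K(e^{-t})$, our estimator is
\begin{equation}\label{est}
\wh\gamma_{1,K}:=\sum_{j=1}^k g\big(\wh\Lambda(z_{j+1})-\wh\Lambda(z_{k+1})\big)\log\frac{z_j}{z_{j+1}} .
\end{equation}
We write $\wt\gamma_{1,K}$ for the same statistic computed from $\wt\Lambda$. Under independence, it is a log-spacing version of the estimator of \cite{GNM}.

Section \ref{sec2} states the results on identification, on $\wh\Lambda$ and on $\wh\gamma_{1,K}$. Section \ref{sec3} deals with the choice of $k$ and with confidence intervals, and Section \ref{sec4} contains the proofs. The paper is theoretical and reports no numerical study.

\section{\textbf{Main results}}\label{sec2}

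\noindent The first theorem gives the relation that replaces $\gamma_1=\gamma/p$. It puts no further condition on the generator.

\begin{theorem}\label{T1}
Assume model \eqref{model}.

\noindent(i) Suppose that \eqref{RV} holds, that $H$ is Pareto-type with tail index $\gamma>0$, and that the limit \eqref{p} exists with $0<p<1$. Then
\begin{equation}\label{formula}
\gamma_1=\gamma\Big(\frac{\gamma_2}{\gamma}\Big)^{\log p/\log(1-p)} .
\end{equation}
Substituting $\wh\gamma^{(H)}$, $\wh p$ and the Hill estimator of the $C$-sample gives a consistent estimator of $\gamma_1$ whenever $k\to\infty$ and $k/n\to0$.

\noindent(ii) Under $[B1]$, the law of $(Z,\delta,C)$ determines the law of $(X,C)$.
\end{theorem}

\begin{remark}
Neither the record of the limits nor a structural assumption can be dispensed with. Take $\Phi(t)=t^\beta$ with $\beta\ge1$, and Pareto margins on $[1,\infty)$ with $\gamma_1=\gamma p^{-1/\beta}$ and $\gamma_2=\gamma(1-p)^{-1/\beta}$. By \eqref{ident}, $Z$ is Pareto with index $\gamma$ and $\delta$ is an independent Bernoulli$(p)$ variable, whatever $\beta$ is. So the law of $(Z,\delta)$ is compatible with every $\gamma_1\in(\gamma,\gamma/p]$. If instead \eqref{model} is dropped, $X$ can be increased at will on $\{X>C\}$ without changing $(Z,\delta,C)$.
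\end{remark}

\noindent To obtain rates we need some smoothness.

\begin{itemize}
\item $[B2]$ $\Phi$ is three times continuously differentiable on $(0,\infty)$, the ratios $\Phi''/\Phi'$ and $\Phi'''/\Phi'$ are bounded on $[1,\infty)$, and $\sup_{1\le t\le t'}\Phi'(t)/\Phi'(t')<\infty$.
\end{itemize}

\noindent The last requirement holds in every frailty model, because $\psi$ is then log-convex and so $\Phi$ is convex. Put $\pi(x):=\min_{c_0\le z\le x}\min\{\Pi(z),\bH(z)\}$.

\begin{theorem}\label{T2}
Assume \eqref{model}, $[B1]$ and $[B2]$. There is a constant $M$ such that, with probability tending to one,
\[
\big|\wh\Lambda(x)-\Lambda_F(x)\big|\le\frac{M(\log n)^{5/2}}{\sqrt{n\pi(x)}}
\quad\text{for all }x\ge c_0\text{ with }n\pi(x)\ge(\log n)^6 .
\]
The same is true of $\wt\Lambda$.
\end{theorem}

\noindent For asymptotic normality we assume one of two kinds of tail behavior. The statistician need not know which one holds, nor the value of its parameter.

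\begin{itemize}
\item $[B3a]$ $t\Phi''(t)/\Phi'(t)\to\beta-1$ as $t\to\infty$, for some $\beta\in[1,\infty)$.
\item $[B3b]$ $\Phi''(t)/\Phi'(t)\to\theta$ as $t\to\infty$, for some $\theta\in(0,\infty)$, and $\gamma_1<\gamma_2$.
\end{itemize}

\noindent The following examples all satisfy $[B2]$.

\begin{itemize}
\item For independence and the families of Frank, Joe and Ali-Mikhail-Haq (with parameter below one), $\varphi(s)+\log s$ is smooth at zero. So $[B3a]$ holds with $\beta=1$.
\item A positive stable frailty gives the Gumbel-Hougaard copula, $\Phi(t)=t^\beta$. An inverse Gaussian frailty gives $\Phi(t)=(1+t/c)^2-1$ with $c>0$, for which $\beta=2$.
\item A gamma frailty gives Clayton's copula, $\Phi(t)=e^{\theta t}-1$. It satisfies $[B3b]$ if $\gamma_1<\gamma_2$.
\end{itemize}

\noindent Under \eqref{RV} and either condition, $H$ is Pareto-type and the limit \eqref{p} exists (Lemma \ref{L1}), with
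\begin{equation}\label{gp}
\gamma^{-\beta}=\gamma_1^{-\beta}+\gamma_2^{-\beta},\ \ p=(\gamma/\gamma_1)^\beta\ \text{ under }[B3a];\qquad
\gamma=\gamma_1,\ \ p=1\ \text{ under }[B3b].
\end{equation}
The bias is governed by the usual second-order condition, imposed on $F$ only:
\begin{equation}\label{SO}
\lim_{u\to\infty}\frac{\bF(ux)/\bF(u)-x^{-1/\gamma_1}}{\Theta(u)}
=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\tau_1\gamma_1},\qquad x>0.
\end{equation}
Here $\tau_1\le0$, and the right-hand side is defined by continuity at $\tau_1=0$. The function $\Theta$ tends to zero, has ultimately constant sign, and $|\Theta|$ is regularly varying with index $\tau_1/\gamma_1$. Let $h=h_n$ satisfy $\bH(h)=k/n$. Here is our main result.

\begin{theorem}\label{T3}
Assume \eqref{RV}, \eqref{model}, $[B1]$, $[B2]$, and $[B3a]$ or $[B3b]$. Let $K$ satisfy $[K]$ with $(1+\kappa)\gamma/\gamma_1>1/2$, and let $n^\eta\le k\le n^{1-\eta}$ for some $\eta>0$. Then
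\[
\wh\gamma_{1,K}\overset{\PP}{\to}\gamma_1\qquad\text{and}\qquad
\sqrt k\,\big(\wh\gamma_{1,K}-\wt\gamma_{1,K}\big)\overset{\PP}{\to}0 .
\]
If, in addition, \eqref{SO} holds and $\sqrt k\,\Theta(h)\to\lambda\in\mathbb R$, then
\[
\sqrt k\,\big(\wh\gamma_{1,K}-\gamma_1\big)\overset{\mathcal D}{\to}\mathcal N\big(\lambda\mu_K,\sigma_K^2\big),
\]
where
\[
\mu_K:=\int_0^1s^{-\tau_1}K(s)\,ds\qquad\text{and}\qquad
\sigma_K^2:=\frac{\gamma\gamma_1}{p}\int_0^1s^{1-\gamma_1/\gamma}K^2(s)\,ds .
\]
\end{theorem}

\begin{remark}
If $X$ and $C$ happen to be independent, then $\gamma/\gamma_1=p$ and the limit law is exactly that of \cite{GNM}. For $\kappa=0$, the restriction on $K$ becomes their condition $p>1/2$. Heavier censoring is accommodated by taking $\kappa$ larger, in the spirit of the weights of \cite{BWW} and \cite{NGM}.
\end{remark}

\begin{remark}
Ignoring the dependence can destroy consistency. Under $[B3a]$, the pair $(Z,\delta)$ has the same law as in an independent model with tail indices $\gamma/p$ and $\gamma/(1-p)$, as the proof of Lemma \ref{L1} shows. Every estimator based on $(Z,\delta)$ that is consistent in that model therefore converges to $\gamma/p=\gamma_1p^{1/\beta-1}$. For $p=0.6$ and an inverse Gaussian frailty, however small its variance, this limit exceeds $\gamma_1$ by $29\%$.
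\end{remark}

\begin{remark}
Under $[B3a]$, the reason why the generator costs nothing is that $N_k$ is of order $k\log(n/k)$. Claims of moderate size under very large limits say nothing about $\gamma_1$ directly. They do carry information on $\varphi$ near $k/n$, and they outnumber the $k$ extremes by a logarithmic factor. Accordingly, our bound on the error due to estimating $\varphi$ is smaller than the main term only by a factor $(\log n)^{-1/2}$, so this error may be visible in samples of moderate size.
\end{remark}

\begin{remark}
Theorem \ref{T3} does not cover gamma frailties with $\gamma_1\ge\gamma_2$. For them we obtain a polynomial rate (Corollary \ref{C2}), but no limit law. Limits with a discrete distribution are not covered. Like independence, \eqref{model} cannot be checked on the unobserved region $\{x>c\}$.
\end{remark}

\section{\textbf{Optimal sample fraction}}\label{sec3}

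\noindent Suppose that $\tau_1<0$. Then $|\Theta(h)|=(n/k)^{\tau_1\gamma/\gamma_1+o(1)}$. If $\mu_K\ne0$, the squared bias $\mu_K^2\Theta^2(h)$ and the variance $\sigma_K^2/k$ balance at $k=n^{\nu_0+o(1)}$, where
\[
\nu_0:=\frac{-2\tau_1\gamma}{\gamma_1-2\tau_1\gamma}.
\]
Under independence this is the exponent $-2p\tau_1/(1-2p\tau_1)$ of \cite{GNM}. For fixed margins, \eqref{gp} shows that $\gamma$, and hence $\nu_0$, increases with $\beta$. So the dependence that makes the classical estimators inconsistent leads to a faster rate once it is taken into account. A smaller exponent gives confidence intervals that require no knowledge of $\varphi$, $\beta$ or $\theta$.

\begin{corollary}\label{C1}
Let the assumptions of the first part of Theorem \ref{T3} hold, together with \eqref{SO} for some $\tau_1<0$, and take $k=[n^\nu]$ with $0<\nu<\nu_0$. Let $\wh\sigma_K$ be $\sigma_K$ with $(\gamma_1,\gamma,p)$ replaced by $(\wh\gamma_{1,K},\wh\gamma^{(H)},\wh p)$. Then
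\[
\sqrt k\,(\wh\gamma_{1,K}-\gamma_1)/\wh\sigma_K\overset{\mathcal D}{\to}\mathcal N(0,1).
\]
\end{corollary}

\noindent A polynomial rate is available without $[B3a]$ or $[B3b]$.

\begin{corollary}\label{C2}
Assume \eqref{RV}, \eqref{model}, $[B1]$, $[B2]$ and \eqref{SO} with $\varrho:=-\tau_1/\gamma_1>0$. There is $a>0$ such that $\pi(x)\ge x^{-a}$ for large $x$. For any such $a$, for $y_n:=n^{1/(a+2\varrho)}$ and for every $\epsilon>0$,
\[
\big\{\wh\Lambda(ey_n)-\wh\Lambda(y_n)\big\}^{-1}=\gamma_1+O_{\PP}\big(n^{-\varrho/(a+2\varrho)+\epsilon}\big).
\]
For Clayton's copula with $\gamma_1\ge\gamma_2$, any $a>(1+\theta)/\gamma_2-\theta/\gamma_1$ may be taken.
\end{corollary}

\section{\textbf{Proofs}}\label{sec4}

\subsection{Proof of \eqref{ident} and of Theorem \ref{T1}}

The pair $(\bF(X),\bG(C))$ has cdf $\psi(\varphi(u)+\varphi(v))$. Differentiating in $u$ gives
\[
\PP(C>c\mid X=x)=D(S(x,c))/D(\bF(x)),
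\]
which is continuous in $c$. Since $dA=dF/D(\bF)$, the choice $c=x$ gives the first relation in \eqref{ident}, and the second follows by symmetry. The same formula yields $\PP(X\in dx,W\le s)=D(\min\{s,\bF(x)\})\,dA(x)$. Hence, for $0<s<1$,
\begin{equation}\label{GR}
\PP(X\le x,\ W\le s)\le A(x)D(s),\quad\text{with equality if }s\le\bF(x).
\end{equation}
If $C<X\le x$, then $W\ge\bH(x)$, and $W$ has no atoms. So the condition $\delta=1$ can be omitted from $\PP(\delta=1,X\le x,W\le\bH(x))$, and \eqref{GR} gives the third relation. With the cause-specific hazard $d\Lambda^{(1)}:=dH^{(1)}/\bH$, we may rewrite \eqref{ident} as
\begin{equation}\label{haz}
dA=\Phi'(\Lambda_H)\,d\Lambda^{(1)},\qquad \Pi=\bH A/\Phi'(\Lambda_H).
\end{equation}

\noindent\textbf{Part (i).} We regard all functions of $x$ as functions of $t=\Lambda_H(x)$. Put $\varpi(t):=\PP(\delta=1\mid Z>x)$, which tends to $p$. Then $d\Lambda^{(1)}=-e^t\,d(e^{-t}\varpi)=\varpi\,dt-d\varpi$. For fixed $\epsilon>0$, the increment of $\Lambda^{(1)}$ over the cell $[i\epsilon,(i+1)\epsilon]$ therefore tends to $p\epsilon$ as $i\to\infty$.

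By convexity, $e^t\Phi'(t)=-\varphi'(e^{-t})$ is non-decreasing. So if $t',t,t''$ lie in three consecutive cells, then $e^{-2\epsilon}\Phi'(t')\le\Phi'(t)\le e^{2\epsilon}\Phi'(t'')$. By \eqref{haz}, the increment of $A$ over a cell is at least $(p+o(1))e^{-2\epsilon}$ times that of $\Phi$ over the preceding cell. It is at most $(p+o(1))e^{2\epsilon}$ times that of $\Phi$ over the following cell. Summing, and using $\Phi(\infty)=\infty$, we get for large $t$
\[
pe^{-3\epsilon}\,\Phi(t-2\epsilon)\le\Phi(\Lambda_F)\le pe^{3\epsilon}\,\Phi(t+2\epsilon).
\]
Now $\Lambda_F/t\to\gamma/\gamma_1\le1$. Put $c:=\log(\gamma_1/\gamma)$ and $\Psi(v):=\log\Phi(e^v)$, an increasing function. For large $v$ we obtain
\[
\Psi(v)-\Psi(v-c-\epsilon)\ge|\log p|-3\epsilon,\qquad
\Psi(v)-\Psi(v-c+\epsilon)\le|\log p|+3\epsilon .
\]
Iterate the first inequality, and also the second if $c>0$, and then let $\epsilon\downarrow0$. In both cases,
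\[
\lim_{v\to\infty}\frac{v}{\Psi(v)}=\frac{\log(\gamma_1/\gamma)}{|\log p|}.
\]
Exchanging $X$ and $C$ shows that the same limit equals $\log(\gamma_2/\gamma)/|\log(1-p)|$. This proves \eqref{formula}. The two Hill estimators are consistent \citep{Mas}. Given $z_{k+1}=u$, the count $k\wh p$ is binomial with success probability $\PP(\delta=1\mid Z>u)$, so $\wh p$ is consistent too.\medskip

\noindent\textbf{Part (ii).} The law of the data gives $G$, $H$, $H^{(1)}$, $\Pi$, and $F=H$ on $(0,c_0]$. For $x\ge c_0$, \eqref{ident} yields
\[
A(x)=\exp\int_{c_0}^x\frac{dH^{(1)}}{\Pi},\qquad
\varphi(\bH(x))=1+\int_{c_0}^x\frac{A}{\Pi}\,dH .
\]
This determines $\varphi$ on $(0,s_0]$, where $s_0:=\bH(c_0)$, and hence $\bF=\psi(A)$. For $s_0<s<1$, choose $x\le c_0$ with $\bF(x)=s$. By \eqref{GR}, $D(s)/D(s_0)$ is the ratio of the observable probabilities $\PP(X\le x,W\le s)$ and $\PP(X\le x,W\le s_0)$. So $\varphi$ is determined on $(0,1]$.\hfill$\square$

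\subsection{Proof of Theorem \ref{T2}}

From now on $L:=\log n$ and $n$ is large. The constants implied by $O$, $\lesssim$ and $\asymp$ are non-random and do not depend on $n$, $x$ or $j$. By continuity, the bounds in $[B2]$ hold on $[t_*,\infty)$, where $t_*:=\Lambda_H(c_0)/2$. For $t,t'\ge t_*$ with $|t-t'|\le1$, and for $s\le e^{-t_*}$, they give
\begin{equation}\label{reg}
\begin{gathered}
\Phi'(t')=\Phi'(t)e^{O(|t-t'|)},\qquad \Phi(t)\lesssim t\,\Phi'(t),\qquad \log\Phi(t)\lesssim t,\\
s|D'(s)|+s^2|D''(s)|\lesssim D(s).
\end{gathered}
\end{equation}

Let $\PP_n$ be the empirical measure of the pairs $(X_i,C_i)$. Consider the events $\{X\in I,C\in I'\}$, $\{X\in I,W\in I'\}$, $\{Z\in I\}$ and $\{Z\in I,\delta=d\}$, where $I,I'$ are intervals. They form a Vapnik-Chervonenkis class. By the relative deviation inequalities for such classes \citep[Theorem 5.1]{BBL}, there are a constant $M_0$ and events $\Omega_n$ with $\PP(\Omega_n)\to1$ on which
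\begin{equation}\label{VC}
|\PP_n(E)-\PP(E)|\le M_0\big(\sqrt{\PP(E)L/n}+L/n\big)\quad\text{for all $E$ in the class.}
\end{equation}
We work on $\Omega_n$. Put $I_n:=\{x\ge c_0:n\pi(x)\ge L^6\}$ and $e_n(x):=\{L/(n\pi(x))\}^{1/2}$. On $I_n$, the function $e_n$ is non-decreasing, $e_n\le L^{-5/2}$ and $\Lambda_F\le\Lambda_H\le L$. Let $\wh\Lambda_H(x):=\sum_{z_j\le x}1/j$. By \eqref{VC}, for $z_j$ and $x$ in $I_n$,
\begin{equation}\label{rank}
j/n=\bH(z_j)\{1+O(e_n(z_j))\},\qquad \wh\Lambda_H(x)=\Lambda_H(x)+O(e_n(x)).
\end{equation}

\noindent\textbf{The counts $N_j$.} For a non-censored claim, $R_i=\#\{l:X_l\ge X_i,C_l\ge C_i\}$. Use this formula to define $R_i$ for all $i$. If $C_i<X_i<z_j$, then $R_i$ counts $i$ itself and the $j$ largest observations, so $R_i>j$. Hence
\[
N_j=1+\#\{i:X_i<z_j,\ R_i\le j\}.
\]
The quadrant with corner $(X_i,C_i)$ has empirical mass $R_i/n$ and probability $W_i$. Put $s=j/n$ and $\zeta=\sqrt{L/j}$. When $z_j\in I_n$, \eqref{VC} gives $|R_i/n-W_i|\le2M_0\zeta\max(s,W_i)$, and therefore
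\begin{equation}\label{sand}
W_i\le s(1-4M_0\zeta)\ \Longrightarrow\ R_i\le j\ \Longrightarrow\ W_i\le s(1+4M_0\zeta).
\end{equation}
By \eqref{rank}, $(N_j-1)/n$ lies between the two numbers $\PP_n\{X<z_j,W\le\bH(z_j)(1\pm Me_n(z_j))\}$, for a constant $M$. We apply \eqref{VC} and \eqref{reg}, with the equality in \eqref{GR} for the lower number and the inequality for the upper one. This gives
\begin{equation}\label{Nj}
N_j=n\Pi(z_j)\{1+O(e_n(z_j))\}.
\end{equation}

\noindent\textbf{The slopes $\wh b_j$.} Put $f:=1/D(\bH)=\Phi'(\Lambda_H)/\bH$, which is non-decreasing, and define
\[
\wt A(x):=1+\sum\frac{d_j\wt b_j}{j},\qquad
A^\circ(x):=1+\frac1n\sum d_jf(z_j),\qquad
B^\circ(x):=\frac1n\sum(1-d_j)f(z_j),
\]
with sums over $c_0<z_j\le x$. For $0<y<f(x)$, the set $\{z\in(c_0,x]:f(z)>y\}$ is an interval. By \eqref{ident}, its $H^{(1)}$-mass is at most $A(x)/y$ and its $H^{(0)}$-mass is at most $B(x)/y$. Applying \eqref{VC} and integrating over $y$, we find
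\begin{equation}\label{layer}
|A^\circ-A|\lesssim\sqrt{LAf/n}+Lf/n,\qquad |B^\circ-B|\lesssim\sqrt{LBf/n}+Lf/n .
\end{equation}
We have $A/f=\Pi$ and $\wt b_j/j=1/\{nD(j/n)\}=n^{-1}f(z_j)\{1+O(e_n(z_j))\}$. It follows that $\wt A=A\{1+O(e_n)\}$ on $I_n$, and the same holds for left limits.

At $z_j$, the functions $\log\wh A$ and $\log\wt A$ jump by $\log(1+d_j/N_j)$ and $\log(1+d_j/\wt N_j)$, where $\wt N_j:=nD(j/n)\wt A(z_j-)$. By the previous paragraph, $\wt N_j$ also satisfies \eqref{Nj}. So the two jumps agree up to a factor $1+O(e_n(z_j))$. Since $\log\wt A\lesssim L$ on $I_n$ by \eqref{reg}, we obtain
\begin{equation}\label{AA}
\Big|\log\frac{\wh A(x)}{\wt A(x)}\Big|\lesssim
\min\Big\{Le_n(x),\ \sum_{c_0<z_j\le x}\frac{e_n(z_j)}{n\Pi(z_j)}\Big\},\qquad x\in I_n .
\end{equation}
Define $\varepsilon_j$ by
\begin{equation}\label{eps}
1+\varepsilon_j:=\frac{\wh b_j}{\wt b_j}
=\frac{\wh A(z_j-)}{\wt A(z_j-)}\cdot\frac{\wt A(z_j-)}{A(z_j)}\cdot\frac{nA(z_j)D(j/n)}{N_j}.
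\end{equation}
For $z_j\in I_n$, each factor is $1+O(Le_n(z_j))$, so that $|\varepsilon_j|\lesssim Le_n(z_j)$. The point $\log(n/j)$ lies in $[t_{j+1},t_j]$, an interval of length $1/j$. Hence, for $x\in I_n$,
\begin{equation}\label{slope}
\wh b(t)=\Phi'(t)\{1+O(Le_n(x))\},\qquad t_{m+1}<t\le\wh\Lambda_H(x).
\end{equation}

\noindent\textbf{Conclusion.} Put $\wh\Phi(t):=1+\int_{t_{m+1}}^t\wh b$, and define $\wt\Phi$ likewise. Equation \eqref{Lhat} says that $\wh\Phi(\wh\Lambda)=\wh A$, and it implies $t_{m+1}\le\wh\Lambda\le\wh\Lambda_H$. Also $\Phi(t_{m+1})=1+O(\sqrt{L/n})$, by \eqref{rank} at $c_0$. So \eqref{slope} and \eqref{AA} give $\Phi(\wh\Lambda)=\Phi(\Lambda_F)\{1+O(Le_n)\}$ on $I_n$. By \eqref{reg},
\[
|\Phi(\wh\Lambda)-\Phi(\Lambda_F)|\lesssim L^2e_n\,\Phi'(\Lambda_F).
\]
Since $L^2e_n\to0$ uniformly, the first relation in \eqref{reg} yields $|\wh\Lambda-\Lambda_F|\lesssim L^2e_n$, as claimed. The argument for $\wt\Lambda$ is the same, with $\varepsilon_j=0$.\hfill$\square$

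\subsection{Proof of Theorem \ref{T3}}

We speak of case (a) and case (b) for $[B3a]$ and $[B3b]$.

\begin{lemma}\label{L1}
The cdf $H$ is Pareto-type, \eqref{gp} holds, $\pi\asymp\bH$ on $[c_0,\infty)$, and
\[
\rho(x):=\Phi'(\Lambda_H(x))/\Phi'(\Lambda_F(x))\to\rho:=\gamma/(p\gamma_1).
\]
In case (a), $A\asymp\Lambda_H\Phi'(\Lambda_H)$ and $\Pi\asymp\bH\Lambda_H$ on $[c_0,\infty)$. In case (b), $\Lambda_H-\Lambda_F\to0$ and $B(x)/\Phi'(\Lambda_H(x))=O(x^{-c})$ for some $c>0$.
\end{lemma}

\begin{proof}
By \eqref{RV}, $\Lambda_F(x)\sim\gamma_1^{-1}\log x$ and $\Lambda_G(x)\sim\gamma_2^{-1}\log x$. By \eqref{haz}, $d\Lambda^{(1)}(x)=d\Lambda_F(x)/\rho(x)$.

In case (a), $\Phi'$ and $\Phi$ are regularly varying with indices $\beta-1$ and $\beta$, and $\Phi(t)\sim t\Phi'(t)/\beta$. Let $\gamma$ and $p$ be the numbers in \eqref{gp}. From $\Phi(\Lambda_H)=A+B$ we get $\Lambda_H(x)\sim\gamma^{-1}\log x$, so $\rho(x)\to(\gamma_1/\gamma)^{\beta-1}=\rho$. Thus $\Lambda^{(1)}(xe^v)-\Lambda^{(1)}(x)\to pv/\gamma$. By symmetry, the increment of $\Lambda_H-\Lambda^{(1)}$ tends to $(1-p)v/\gamma$. So $H$ is Pareto-type with index $\gamma$.

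In case (b), $\Phi'/\Phi\to\theta$, whence $\log(B/A)\sim-\theta(1/\gamma_1-1/\gamma_2)\log x$. Then $\Phi(\Lambda_H)/\Phi(\Lambda_F)=1+B/A\to1$. This forces $\Lambda_H-\Lambda_F\to0$, $\rho(x)\to1$ and $A\asymp\Phi'(\Lambda_H)$.

In both cases the orders of $\Pi$ and $\pi$ follow from \eqref{haz}. Finally,
\[
\PP(\delta=1\mid Z>x)=\int_x^\infty\frac{\bH(z)}{\bH(x)}\,d\Lambda^{(1)}(z)\to\int_0^\infty e^{-v/\gamma}\frac{p}{\gamma}\,dv=p,
\]
because the part of the integral beyond $xe^T$ is at most $\bH(xe^T)/\bH(x)$.
\end{proof}

In particular $e_n\asymp\{L/(n\bH)\}^{1/2}$. Choose $\eta'\in(0,\eta)$ so small that
\begin{equation}\label{eta}
(1+\kappa)(\gamma/\gamma_1)(1-\eta'/\eta)>1/2 .
\end{equation}
Let $x_n$ satisfy $n\bH(x_n)=n^{\eta'}$, and put $J_n:=[h/e,x_n]\subset I_n$.

Let $Y(z):=\#\{i:Z_i\ge z\}$. In the filtration generated by the pairs $(Z_i,\delta_i)$, the processes
\[
M^{(1)}(x):=\#\{Z_i\le x,\delta_i=1\}-\int_0^xY\,d\Lambda^{(1)},\qquad
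M^{H}(x):=\#\{Z_i\le x\}-\int_0^xY\,d\Lambda_H
\]
are martingales. This does not require independence of $X$ and $C$. The indicator $\chi(z)$ of the event $|Y(z)/(n\bH(z))-1|\le1/L$ is predictable, and on $\Omega_n$ it equals one for $z\le\sup I_n$. Define
\[
\begin{aligned}
\MM(x)&:=\int_{(c_0,x]}\chi\,\frac{\Phi'(\log(n/Y))}{Y}\,dM^{(1)},& w(x)&:=\Phi'(\Lambda_F(x))&&\text{in case (a)},\\
\MM(x)&:=\int_{(0,x]}\frac{\chi}{Y}\,dM^{H},& w(x)&:=1&&\text{in case (b)}.
\end{aligned}
\]
Doob's inequality, $[B2]$, the bound $d\Lambda^{(1)}\le d\Lambda_H$ and Lemma \ref{L1} give
\begin{equation}\label{doob}
\EE\sup_{z\le x}\MM^2(z)\lesssim w^2(x)\int_0^x\frac{d\Lambda_H}{n\bH}\le\frac{w^2(x)}{n\bH(x)},\qquad x\ge c_0 .
\end{equation}
In case (a), on $\Omega_n$ and for $x\in I_n$, \eqref{haz} shows that
\[
\wt A(x)-A(x)-\MM(x)=\int_{c_0}^x\{\Phi'(\log(n/Y))-\Phi'(\Lambda_H)\}\,d\Lambda^{(1)} .
\]
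Since $|\Phi''(t)|\lesssim\Phi'(t)/t$ and $\int_{t_*}^tv^{-1}e^{v/2}dv\lesssim e^{t/2}/t$, it follows that
\begin{equation}\label{drift}
|\wt A(x)-A(x)-\MM(x)|\lesssim w(x)\,e_n(x)/\Lambda_H(x).
\end{equation}

The next lemma is the heart of the proof. It shows that the slope at rank $j$ is estimated with an error of smaller order than $j^{-1/2}$. The expansion of $N_j$ used for this is a tail analogue of that of Kendall's process \citep{BGGR}.

\begin{lemma}\label{L2}
In case (a), $\EE[\II_{\Omega_n}|\varepsilon_j|]\lesssim(jL)^{-1/2}$ for $n^{\eta'}/2\le j\le n^{1-\eta/2}$.
\end{lemma}

\begin{proof}
On $\Omega_n$ we have $z_j\in I_n$ and $\Lambda_H(z_j)\asymp L$, and the three factors in \eqref{eps} tend to one uniformly. So we may treat them separately. By \eqref{AA} and Lemma \ref{L1}, the first differs from one by at most a constant times
\[
\sqrt L\sum_{j<l\le m}\frac{l^{-3/2}}{\log(n/l)}\lesssim(jL)^{-1/2},
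\]
as is seen by splitting the sum at $l=n^{1-\eta/4}$. For the second, use \eqref{drift}, the relation $w(z_j)/A(z_j)\asymp1/L$, and \eqref{doob} at a point where $n\bH=j/2$. Its mean deviation from one on $\Omega_n$ is $O(L^{-1}j^{-1/2})$.

It remains to study $N_j$. Put
\[
s:=j/n,\qquad r:=\varphi(s),\qquad \ell:=s/D(s),\qquad \zeta:=\sqrt{L/j},\qquad \omega:=j^{-1/4},
\]
so that $\zeta\le\omega$ and $L/n=s\zeta^2$. Let $x^*$ satisfy $\bH(x^*)=s$, and put $a^*:=A(x^*)\le r$. By Lemma \ref{L1}, $a^*\asymp L\ell$. Also $2s\le\bF(x^*)$, because $\gamma<\gamma_1$. Cut $[0,a^*)$ into $Q\asymp L/\omega$ intervals $E_q=[a_q,a_{q+1})$ of equal length $\ell_0\asymp\omega\ell$.

We use the coordinates $\xi:=A(X)$ and $\xi':=B(C)$. Almost surely they preserve the order of the sample. Moreover $W=\psi(\xi+\xi')$ and $\PP(\xi\ge y,\xi'\ge y')=\psi(y+y')$ for $y,y'\ge0$. Write
\[
V(y,y'):=(\PP_n-\PP)(\xi\ge y,\ \xi'\ge y'),\qquad V_q:=V(a_q,r-a_q).
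\]
Then $R_i/n=W_i+V(\xi_i,\xi_i')$, and $|V_q|\le2M_0s\zeta$ on $\Omega_n$.

Suppose that $\xi_i\in E_q$ and $|W_i-s|\le4M_0s\zeta$. By \eqref{reg}, $|\xi_i+\xi_i'-r|\lesssim\ell\zeta$, so $(\xi_i,\xi_i')$ is within $O(\omega\ell)$ of $(a_q,r-a_q)$. One passes from the quadrant with the first corner to the quadrant with the second by adding or removing two rectangles. Since $|\psi'|=D(\psi)$, each has probability $O(\omega\ell D(s))=O(\omega s)$. Thus \eqref{VC} gives $V(\xi_i,\xi_i')=V_q+O(s\zeta\sqrt\omega)$. The other values of $W_i$ are covered by \eqref{sand}. So, for a suitable constant $M$ and all $i$ with $\xi_i\in E_q$,
\[
W_i\le s_q^-\ \Longrightarrow\ R_i\le j\ \Longrightarrow\ W_i\le s_q^+,\qquad
s_q^\pm:=s-V_q\pm Ms\zeta\sqrt\omega .
\]

By \eqref{GR}, $\PP(\xi\in E_q,W\le s')=\ell_0D(s')$ for $s'\le2s$. By \eqref{reg},
\[
D(s_q^\pm)-D(s)=-D'(s)V_q+O\big(D(s)\zeta\sqrt\omega\big).
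\]
The event that $\xi\in E_q$ and $W$ lies between $s$ and $s_q^\pm$ has probability $O(\omega s\zeta)$. By \eqref{VC}, its empirical mass differs from its probability by $O(s\zeta\sqrt{\omega\zeta})$. Summing over $q$, we get
\begin{equation}\label{bahadur}
\frac1n\#\{i:\xi_i<a^*,R_i\le j\}=a^*D(s)+T_j+O\Big(Ls\zeta\big(\sqrt\omega+\sqrt{\zeta/\omega}\big)\Big),
\end{equation}
where
\[
T_j:=(\PP_n-\PP)(\xi<a^*,W\le s)-D'(s)\,\ell_0\sum_qV_q .
\]
Relative to $a^*D(s)\asymp Ls$, the remainder in \eqref{bahadur} is $O(Lj^{-5/8})$, which is $O((jL)^{-1/2})$.

The sets that define $T_j$ are non-random. The quadrants of $V_q$ and $V_{q'}$ meet in a set of probability $\psi(r+|q-q'|\ell_0)$. Hence
\[
n\,\EE T_j^2\le2a^*D(s)+2D'(s)^2\,a^*\Big(\ell_0s+2\int_r^\infty\psi(y)\,dy\Big).
\]
Since $\Phi''/\Phi'\to0$, we have $\int_r^\infty\psi=\int_{\log(1/s)}^\infty e^{-t}\Phi'(t)dt\lesssim\ell s$. Also $|D'(s)|\lesssim1/\ell$. Therefore $n\EE T_j^2\lesssim Ls$, and $\EE|T_j|/(Ls)\lesssim(jL)^{-1/2}$.

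Finally, we replace $a^*$ by $A(z_j)$. As $A$ and $B$ are non-decreasing with sum $\varphi(\bH)$,
\[
|A(z_j)-a^*|\le|\varphi(\bH(z_j))-r|\lesssim\ell\zeta .
\]
The event that $\xi$ lies between $a^*$ and $A(z_j)$ and $W\le2s$ has probability $O(s\zeta)$. By \eqref{sand} and \eqref{VC}, $N_j/n$ differs from the left-hand side of \eqref{bahadur} by $O(s\zeta)$. Both replacements cause a relative error $O(\zeta/L)=O((jL)^{-1/2})$. This gives the required bound for the third factor.
\end{proof}

\begin{lemma}\label{L3}
Let $\Delta$ be either $\wh\Lambda-\Lambda_F$ or $\wt\Lambda-\Lambda_F$. For $x\in J_n$,
\[
\EE\Big[\II_{\Omega_n}\sup_{h/e\le z\le x}\Big|\Delta(z)-\frac{\MM(z)}{w(z)}\Big|\Big]\lesssim\{Ln\bH(x)\}^{-1/2}.
\]
\end{lemma}

\begin{proof}
We work on $\Omega_n$. On $J_n$ we have $n^{\eta'}\le n\bH\lesssim n^{1-\eta}$ and $\Lambda_H\asymp L$. By the proof of Theorem \ref{T2}, $|\Delta|\lesssim L^2e_n$.

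\emph{Case (a).} Since $\wt b_j=\Phi'(t)\{1+O(1/j)\}$ on $(t_{j+1},t_j]$, we have
\[
|\wt\Phi(t)-\Phi(t)|\lesssim w(z)\big\{\sqrt{L/n}+1/(n\bH(z))\big\},\qquad t_{m+1}\le t\le\wh\Lambda_H(z).
\]
Combine this with $\wt\Phi(\wt\Lambda)=\wt A$, with \eqref{drift}, and with Taylor's formula
\[
\Phi(\wt\Lambda)-A=w\,\{\wt\Lambda-\Lambda_F+O(L^4e_n^2)\}.
\]
We obtain $\wt\Lambda-\Lambda_F=\MM/w+O((Ln\bH)^{-1/2})$ on $J_n$. Next,
\[
\wh\Phi(\wh\Lambda)-\wh\Phi(\wt\Lambda)=(\wh A-\wt A)-(\wh\Phi-\wt\Phi)(\wt\Lambda).
\]
At the point $z$, each of the two terms on the right is bounded in absolute value by $\sum_{c_0<z_j\le z}\wt b_j|\varepsilon_j|/j$. In this sum $\wt b_j\lesssim w(z)$, by $[B2]$ and Lemma \ref{L1}. By \eqref{slope}, the slope of $\wh\Phi$ between $\wt\Lambda(z)$ and $\wh\Lambda(z)$ is $w(z)(1+o(1))$. Therefore
\[
\sup_{h/e\le z\le x}|\wh\Lambda(z)-\wt\Lambda(z)|\lesssim\sum_{n\bH(x)/2\le j\le m}\frac{|\varepsilon_j|}{j}.
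\]
For $j\le n^{1-\eta/2}$ we use Lemma \ref{L2}. For larger $j$, the bound $|\varepsilon_j|\lesssim L^{3/2}j^{-1/2}$ gives a total of $O(L^{3/2}n^{-1/2+\eta/4})$. This is small enough because $n\bH(x)\lesssim n^{1-\eta}$.

\emph{Case (b).} By Lemma \ref{L1}, there is $c>0$ such that $e_n$ and $B/\Phi'(\Lambda_H)$ are at most $n^{-2c}$ on $J_n$. So \eqref{layer} gives $|B^\circ-B|\lesssim\Phi'(\Lambda_H)e_nn^{-c}$. Put $y:=\Lambda_H-\Lambda_F$ and $\wh y:=\wh\Lambda_H-\wh\Lambda$. Both tend to zero uniformly on $J_n$. By \eqref{Lhat},
\[
\int_{\wh\Lambda(z)}^{\wh\Lambda_H(z)}\wh b(t)\,dt=\sum_{c_0<z_j\le z}\frac{(1-d_j)\wh b_j}{j}=B^\circ(z)\{1+O(Le_n(z))\}.
\]
With \eqref{slope} and \eqref{rank}, this gives the first of the two relations
\[
\int_0^{\wh y}\Phi'(\Lambda_H-v)\,dv=B^\circ\{1+O(Le_n)\},\qquad
\int_0^{y}\Phi'(\Lambda_H-v)\,dv=B .
\]
Subtracting, we get $|\wh y-y|\lesssim Le_nn^{-c}\lesssim(Ln\bH)^{-1/2}$. Since $\wh\Lambda_H-\Lambda_H=\MM$, we have $\wh\Lambda-\Lambda_F=\MM-(\wh y-y)$, which proves the claim. The same argument applies to $\wt\Lambda$.
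\end{proof}

\noindent\textbf{Linearization.} Put $u:=z_{k+1}$. On $\Omega_n$ we have $u/h\to1$, by \eqref{rank} and the regular variation of $\bH$. We compare
\[
\wh\gamma_{1,K}=\int_u^{z_1}g\big(\wh\Lambda(x)-\wh\Lambda(u)\big)\frac{dx}{x}
\qquad\text{with}\qquad
\Gamma(u):=\int_u^\infty g\big(\Lambda_F(x)-\Lambda_F(u)\big)\frac{dx}{x}.
\]
By $[K]$, $|g(t)|+|g'(t)|\lesssim e^{-(1+\kappa)t}$ for $t\ge0$. The function $\wh\Lambda$ is non-decreasing, $\Delta:=\wh\Lambda-\Lambda_F$ tends to zero uniformly on $J_n$, and $\log z_1=O_{\PP}(L)$. With Potter's bounds, the parts of both integrals beyond $x_n$ are therefore
\[
O_{\PP}(L)\{\bF(x_n)/\bF(h)\}^{1+\kappa}=O_{\PP}(L)\,(n^{\eta'}/k)^{(1+\kappa)\gamma/\gamma_1+o(1)}=o_{\PP}(k^{-1/2}),
\]
by \eqref{eta}. The mean value theorem now gives
\begin{multline}\label{lin}
\sqrt k\{\wh\gamma_{1,K}-\Gamma(u)\}\\
=\int_0^{\log(x_n/u)}g'\big(\Lambda_F(ue^v)-\Lambda_F(u)+\vartheta_v\big)\,\sqrt k\{\Delta(ue^v)-\Delta(u)\}\,dv+o_{\PP}(1),
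\end{multline}
where $\sup_v|\vartheta_v|\to0$ on $\Omega_n$.

Fix $T>0$ and consider the martingale $v\mapsto\sqrt k\{\MM(he^v)-\MM(h/e)\}/w(h)$ on $[-1,T+1]$. Its jumps are $O(k^{-1/2})$. By Lemma \ref{L1}, in both cases its predictable variation converges in probability to $\rho\gamma_1^{-1}\int_{-1}^ve^{y/\gamma}dy$. By Rebolledo's theorem \citep[Theorem II.5.1]{ABGK}, these two facts imply weak convergence to a continuous Gaussian martingale with that variance function. Moreover $w(he^v)/w(h)\to1$ uniformly on $[-1,T+1]$. Using \eqref{doob}, Lemma \ref{L3} and $u/h\to1$, we obtain, uniformly on $[0,T]$,
\begin{equation}\label{fclt}
\sqrt k\{\Delta(ue^v)-\Delta(u)\}=\sqrt k\,\frac{\MM(he^v)-\MM(h)}{w(h)}+o_{\PP}(1).
\end{equation}
This process converges weakly to a centered Gaussian martingale $\mathbb B$ with $\mathbb B(0)=0$ and $d\langle\mathbb B\rangle=\rho\gamma_1^{-1}e^{v/\gamma}dv$. The factor $g'(\cdots)$ in \eqref{lin} converges to $g'(v/\gamma_1)$ uniformly on $[0,T]$.

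We turn to the range $v>T$. By \eqref{doob}, Lemma \ref{L3} and Potter's bounds, $\sqrt k\Delta(u)=O_{\PP}(1)$ and, for every $\epsilon>0$,
\[
\EE\big[\II_{\Omega_n}\sqrt k\,|\Delta(x)|\big]\lesssim(x/h)^{1/(2\gamma)+\epsilon},\qquad h\le x\le x_n .
\]
At $x=ue^v$, the factor $g'(\cdots)$ is $O((x/h)^{-(1+\kappa)/\gamma_1+\epsilon})$. Since $(1+\kappa)/\gamma_1>1/(2\gamma)$, Markov's inequality shows that this part of \eqref{lin} tends to zero in probability when $n\to\infty$ and then $T\to\infty$. Hence
\[
\sqrt k\{\wh\gamma_{1,K}-\Gamma(u)\}\overset{\mathcal D}{\to}\int_0^\infty g'(v/\gamma_1)\,\mathbb B(v)\,dv=-\gamma_1\int_0^\infty g(v/\gamma_1)\,d\mathbb B(v).
\]
All these steps apply to $\wt\gamma_{1,K}$ as well, with the same right-hand side in \eqref{fclt}. So $\sqrt k(\wh\gamma_{1,K}-\wt\gamma_{1,K})\to0$ in probability.\medskip

\noindent\textbf{Computation of $\sigma_K^2$ and $\mu_K$.} The limit is centered Gaussian, with variance
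\[
\gamma_1^2\rho\int_0^\infty g^2(t)e^{t\gamma_1/\gamma}dt=\frac{\gamma\gamma_1}{p}\int_0^1s^{1-\gamma_1/\gamma}K^2(s)\,ds=\sigma_K^2 .
\]
Put $g_K(s):=sK(s)$, so that $\Gamma(u)=\int_1^\infty g_K(\bF(ux)/\bF(u))\,dx/x$. By Potter's bounds and dominated convergence, $\Gamma(u)\to\gamma_1\int_0^1K=\gamma_1$. This proves consistency.

Under \eqref{SO}, we have $|\bF(ux)/\bF(u)-x^{-1/\gamma_1}|\lesssim|\Theta(u)|x^{-1/\gamma_1+\epsilon}$ for $x\ge1$ and large $u$ \citep[Theorem 2.3.9]{dHF}. As $g_K'$ is bounded and continuous on $(0,1]$, dominated convergence and an integration by parts give
\[
\frac{\Gamma(u)-\gamma_1}{\Theta(u)}\to\int_0^1\frac{s^{-\tau_1}-1}{\tau_1}\,g_K'(s)\,ds=\mu_K .
\]
Since $\Theta(u)/\Theta(h)\to1$ in probability, the theorem follows.\hfill$\square$

\subsection{Proof of the corollaries}

For $\nu<\nu_0$ we have $\sqrt k\,\Theta(h)\to0$. The three estimators in $\wh\sigma_K$ are consistent, by Theorem \ref{T3}, Lemma \ref{L1} and the end of the proof of Theorem \ref{T1}(i). The variance $\sigma_K^2$ is positive, and it is continuous in $(\gamma_1,\gamma,p)$ on the region $(1+\kappa)\gamma/\gamma_1>1/2$. Corollary \ref{C1} now follows from Slutsky's lemma.

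For Corollary \ref{C2}, $[B2]$ and \eqref{reg} provide a constant $M$ such that $\Phi(Mt)\ge2\Phi(t)$ for large $t$ and $D(s)\ge s^M$ for small $s$. The first bound gives $\Lambda_H\le M\max(\Lambda_F,\Lambda_G)=O(\log x)$. The second gives $\Pi\ge D(\bH)\ge\bH^M$ for large $x$. So $a$ exists. For Clayton's copula with $\gamma_1\ge\gamma_2$, the function $D(s)$ is a multiple of $s^{1+\theta}$, while $A=x^{\theta/\gamma_1+o(1)}$ and $\bH=x^{-1/\gamma_2+o(1)}$. This gives the stated range of $a$. Finally, $n\pi(ey_n)\gtrsim n^{2\varrho/(a+2\varrho)}$, and \eqref{SO} yields $\Lambda_F(ey_n)-\Lambda_F(y_n)=1/\gamma_1+O(y_n^{-\varrho+\epsilon})$ for every $\epsilon>0$. The conclusion follows from Theorem \ref{T2}.\hfill$\square$

\end{document}
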